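# Exact single variable belief propagation on binary networks: Classification and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hack's neighborhoods-intersections-based (NIB) method performs exact inference on networks with loops using messages that depend on a single variable. It was proposed as the fastest such algorithm when messages are uniformly initialized. We ask which exact algorithms exist for arbitrary initial messages, and how fast they can be. We consider algorithms that stop after finitely many updates and return the true marginals for all positive factors. For binary variables, we classify them: each one unfolds into a recursive combination of the NIB-method and Weitz's tree of self-avoiding walks. We then show that their time complexity on a network with $n$ nodes is at least $\kappa/n$, where $\kappa$ counts the connected components that can be left by deleting a path, and that $O(n^2\kappa)$ is achievable on planar networks. Consequently, for binary variables, the NIB-method can be improved exponentially on all large 2-connected planar networks, and the optimal complexity is polynomial for treewidth two but exponential on a lattice strip of treewidth three. For variables with three or more values, no initialization reduces the cost of the NIB messages.

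## I. Introduction

Belief propagation (BP) [1] computes the marginals of a tree network by passing functions of one variable between its nodes. Kirkley, Cantwell and Newman [2] kept this format on networks with loops by summing over a whole neighborhood in each update. Hack [3] reduced these neighborhoods to their intersections and obtained the **NIB-method**. He also defined a class containing all three schemes, the **single variable BP algorithms** (SVBP), and stated that the NIB-method has minimal time complexity among its exact members [3, Claim 4].

That definition requires uniform initial messages. The requirement looks harmless, since BP on a tree forgets its initialization after finitely many steps. However, an initial message can fix the value of a variable, and Weitz [4] showed that every marginal of a binary network equals the root marginal of a tree of self-avoiding walks with suitably fixed leaves. This suggests the question we address here:

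*If the initial messages are arbitrary, what are all the exact SVBP algorithms, and what is the complexity of the best one?*

Weitz's tree has been implemented by message passing, with bounds on its size [5], and adapted to decoding [6]. Its edge orderings have been exploited to prove correlation decay on the square lattice [7], and there are obstructions to extending it to larger alphabets [8]. These works do not determine which other exact binary constructions exist. Moreover, the size of the tree is not a lower bound on complexity, because an algorithm can reuse messages and sum over larger regions.

We prove a converse to Weitz's theorem that covers regions of any size. It applies to binary algorithms that stop after finitely many updates and are exact for all positive factors. For these algorithms we also obtain an unconditional complexity lower bound on every network, which is tight up to a factor $O(n^3)$ on planar networks. To our knowledge, both the classification and the bounds are new.

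### A. Outline

Sections II and III define the networks and the algorithms. Section IV gives the classification and identifies when the NIB-method remains optimal. Section V contains the complexity bounds and applies them to several families of networks. The proofs are in the appendices.

## II. Networks

A **network** is a finite connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Each node carries a variable in a finite set $X$ with $|X|\ge 2$, and each edge $ij$ carries a **factor** $f_{ij}:X\times X\to\mathbb R_{>0}$, where $f_{ij}(x,y)=f_{ji}(y,x)$. The task is to compute the marginals $p_v$, $v\in\mathcal V$, of

$$p(x)\propto\prod_{ij\in\mathcal E}f_{ij}(x_i,x_j).$$

The network is **binary** if $X=\{0,1\}$.

We write $|M|$ for the number of nodes of a subgraph $M$. A **path** has no repeated nodes and may consist of a single node. A **block** is a bridge or a maximal 2-connected subgraph. We use standard facts about blocks and treewidth from [9].

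## III. Single variable BP algorithms

### A. Message-passing scheme

An **SVBP algorithm** is a finite list of messages $m_k:X\to\mathbb R_{\geq0}$, none identically zero, each with an **output node** $v_k$. There are two kinds of messages:

- An **initial message** is an arbitrary fixed function.
- An **update** has a subgraph $M_k\ni v_k$, its **region**, and a list $I(k)$ of earlier messages with output nodes in $M_k$. Repetitions in $I(k)$ are allowed. Its value is

$$m_k(x_{v_k})\propto\operatorname{Tr}_{\setminus x_{v_k}}\Big(\prod_{ij\in M_k}f_{ij}(x_i,x_j)\prod_{l\in I(k)}m_l(x_{v_l})\Big),\tag{1}$$

where the trace sums over the other variables of $M_k$.

The regions, lists and initial messages may depend on $\mathcal G$ and $X$, but not on the factors. The algorithm is **exact** if, for each node $v$, a designated message with output node $v$ is proportional to $p_v$ for all positive factors.

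As in [3], an update costs the number of configurations of its region. The **time complexity** is therefore $\sum_k|X|^{|M_k|}$, summed over the updates.

Every finite run of an SVBP algorithm of [3] has this form, under any schedule. We treat the inference of a marginal as one more update, as it is in all three schemes above. Algorithms that are exact only in the limit of infinitely many updates are not considered.

### B. The bounded NIB-method

The NIB-method is exact when its loop bound is fulfilled, meaning that the neighborhood of each node contains all cycles through it. The neighborhood of a node is then the union of the blocks containing it, and the neighborhoods intersections are the blocks of $\mathcal G$.

The method sends one message from each block to each of its nodes. In a suitable order each message is computed once, at total cost

$$T_{\rm NIB}(\mathcal G)\equiv\sum_{B\text{ block}}|B|\,|X|^{|B|}.$$

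Multiplying these messages to obtain the marginals adds $n|X|$.

### C. Unfoldings

To compare algorithms, we use the computation tree of BP [10] with regions in place of edges.

A **weighted graph over** a graph $H$ is a finite simple graph $U$ with a root $o$, a graph homomorphism $\pi:U\to H$, and a nonzero weight $X\to\mathbb R_{\geq0}$ at each node. Nodes and edges of $U$ are **copies** of their images, and each edge carries the factor of its image. The product of all factors and weights defines a distribution on $U$. We call $U$ **exact for $(H,v)$** if $\pi(o)=v$ and the marginal of $o$ equals that of $v$ in $H$ for all positive factors.

The **unfolding** of a message is defined recursively:

- An initial message unfolds to one node, with that message as its weight.
- An update $m_k$ unfolds to a copy of $M_k$ with unit weights, rooted at $v_k$. For each entry $l\in I(k)$, we glue the root of a fresh unfolding of $m_l$ to the copy of $v_l$. The weights of glued nodes are multiplied.

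By (1), a message is proportional to the root marginal of its unfolding. Since all gluing is at single nodes, each block of an unfolding lies in one copy of a region. In particular, $\pi$ is injective on each block.

In the binary case, a node is **clamped** to $a$ if its weight vanishes at $1-a$. Otherwise it is **free**. If the root is free, we define the **core** by keeping the free nodes that are joined to the root through free nodes, together with all their edges. Each kept edge that leads to a clamped node receives its own clamped leaf. Passing to the core does not change the root marginal.

## IV. The exact algorithms

### A. Splittings

Consider first a binary cycle through $v$. Let $Z_{xy}$ be its partition function when one edge at $v$ sees the value $x$ and the other sees $y$. Weitz's identity is

$$\frac{p_v(1)}{p_v(0)}=\frac{Z_{11}}{Z_{00}}=\frac{Z_{10}}{Z_{00}}\cdot\frac{Z_{11}}{Z_{10}}.$$

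Each of the last two ratios is computed by BP along a path with a clamped end. This takes time $O(n)$, whereas one NIB message takes time $2^n$.

The same telescoping works for groups of edges. For a connected graph $H$ and a node $v$, we define a **splitting of $(H,v)$** recursively. All its free nodes have constant weight. If $H$ has one node, the splitting is just the root. Otherwise:

1. Choose an ordered partition $E_1,\dots,E_d$ of the edges at $v$ such that each part leads into a single component of $H-v$. Let $H_\ell$ consist of that component, $v$ and $E_\ell$. Let $B_\ell$ be the unique block of $H_\ell$ containing $v$.
2. Glue one copy of each $B_\ell$ at the root.
3. For each $w\in B_\ell-v$, let $H_{\ell,w}$ be the component of $w$ after deleting the edges of $B_\ell$ from $H_\ell$. Attach any splitting of $(H_{\ell,w},w)$ at the copy of $w$. The copy of $B_\ell-v$ and its attachments form **branch $\ell$**.
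4. For each edge $vy\in E_{\ell'}$ with $\ell'\ne\ell$, attach a copy of $vy$ to every free copy of $y$ in branch $\ell$. Its new endpoint is clamped to $1$ if $\ell'<\ell$, and to $0$ if $\ell'>\ell$.

Always choosing the coarsest partition gives $H$ itself, with no clamped nodes. This is the unfolding of the NIB-method. Always choosing the finest partition gives Weitz's trees, with an edge ordering chosen separately at each tree node.

### B. Classification

**Claim 1 (Classification).** *On a binary network, a message with output node $v$ is proportional to $p_v$ for all positive factors if and only if its unfolding has a free root and its core is a splitting of $(\mathcal G,v)$.*

We prove Claim 1 in Appendix B. Sufficiency follows from Weitz's argument, so the new content is necessity. An algorithm could in principle repeat factors, follow walks that wind around loops, or use biased initial messages whose effects cancel. By Claim 1, none of this occurs in an exact core. In particular, if every region has at most one edge, Weitz's trees are the only exact cores.

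### C. Comparison to the NIB-method

Improving on the NIB-method requires both binary variables and initial messages with zeros.

**Claim 2 (When the NIB-method remains optimal).** *Suppose that $|X|\ge3$, or that $|X|=2$ and all initial messages are strictly positive. Then every exact SVBP algorithm has time complexity at least $T_{\rm NIB}(\mathcal G)$.*

For uniform initial messages, this is the optimality statement of [3] in our setting. The proof is in Appendix C. For $|X|\geq 3$ it uses an idea of Liu, Mani and Pernice [8]: correlated neighbors can produce marginals that independent neighbors cannot.

## V. Computational resources on binary networks

Let $T(\mathcal G)$ be the least time complexity of an exact SVBP algorithm on a binary network $\mathcal G$.

A **remainder** of $\mathcal G$ is the node set of a connected component left by deleting the nodes of some path. We denote the number of distinct remainders by $\kappa(\mathcal G)$.

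### A. Bounds on the time complexity

Intuitively, a message that reaches the root along a path must account for exactly the part of the network lying beyond that path. It can therefore serve only a limited number of remainders.

**Claim 3 (Lower bound).** *Every binary network satisfies $T(\mathcal G)\ge\kappa(\mathcal G)/n$.*

An algorithm must also keep track of the clamped values on the boundary of each remainder. In a planar network, the edges can be ordered so that only polynomially many patterns of values occur per remainder.

**Claim 4 (Planar networks).** *Every planar binary network has an exact SVBP algorithm with time complexity $O(n^2\kappa(\mathcal G))$ whose regions are single edges or single nodes.*

We prove both claims in Appendix D. The algorithm of Claim 4 can be constructed in time $n^{O(1)}\kappa(\mathcal G)$, and each of its updates has at most $n$ inputs. Together, the claims show that larger regions save at most a factor $O(n^3)$ on planar binary networks.

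### B. Families of networks

**Claim 5 (Consequences).** *For binary networks, the following hold.*

1. *There is an absolute constant $\varepsilon>0$ such that $T(\mathcal G)=O((2-\varepsilon)^n)$ for all planar $\mathcal G$.*
2. *If $\mathcal G$ has treewidth at most two, then $T(\mathcal G)=O(n^4)$.*
3. *On the $3\times m$ square lattice, $T(\mathcal G)\ge2^{\lfloor n/6\rfloor}/n$. On the $L\times L$ square lattice, $T(\mathcal G)\ge2^{n/6-O(\sqrt n)}$.*

The proof is in Appendix E. Since $T_{\rm NIB}=n2^n$ on a 2-connected network, part 1 gives an exponential improvement on every large 2-connected planar network.

Part 2 includes the $2\times m$ ladder, on which the NIB-method has exponential cost and Weitz's tree has exponential size.

Part 3 separates single variable messages from messages on several variables. The junction tree algorithm [11] solves the same two lattices in time $O(n)$ and $2^{O(\sqrt n)}$, respectively.

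On dense networks there may be little to gain. The complete graph has $\kappa=2^n-2$, so the NIB-method is optimal there up to a factor $O(n^2)$.

## VI. Conclusion

For finite SVBP algorithms that are exact for all positive factors, the role of the initialization is as follows.

- If $|X|\ge3$, no initialization reduces the cost below $T_{\rm NIB}$.
- If $|X|=2$:
  - the exact cores are precisely the splittings, which range from the NIB-method to Weitz's trees;
  - the time complexity is at least $\kappa/n$;
  - on planar networks, the optimal time complexity is $\kappa$ up to polynomial factors in $n$.

We do not know whether $T(\mathcal G)\le(n\kappa(\mathcal G))^{O(1)}$ holds without planarity. It would also be interesting to know whether the lower bound survives when messages can be divided as well as multiplied.

## Appendix A: Lifting paths

A **lift** of a walk in $H$ is a walk in $U$ that $\pi$ maps onto it. Lifts start at the root unless stated otherwise.

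**Claim 6 (Path lifting).** *Let $X=\{0,1\}$, let $H$ be a finite simple graph, and let $U$ be exact for $(H,v)$. For every path $P=(v_0,\dots,v_k)$ with $v_0=v$, the following hold.*

- **(L1)** *$P$ has a unique lift $(s_0,\dots,s_k)$, and its nodes have constant weights. Deleting all copies of $v_0,\dots,v_{k-1}$ and taking $s_k$ as the root gives a weighted graph that is exact for $(H-\{v_0,\dots,v_{k-1}\},v_k)$.*
- **(L2)** *Every edge of $H$ at $v_k$ has exactly one copy at $s_k$.*
- **(L3)** *If $v_kv_j$ is an edge with $j\le k-2$, its copy at $s_k$ ends either at $s_j$ or at a clamped node. In the second case, the lift from $s_j$ of the same cycle in the opposite direction ends at a node clamped to the opposite value.*

*Proof.* **Step 1: the root.** Setting all factors to $1$ shows that the weight of $o$ is constant.

Next take $f_{vu}(x,y)=g(x)$ with $g$ nonconstant, and set the other factors to $1$. If $vu$ has $d$ copies at $o$, the root marginal is proportional to $g^d$. The true marginal is proportional to $g$, so $d=1$. We denote this unique copy by $o\hat u$. This step holds for every alphabet.

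**Step 2: clamping the other copies of $v$.** For $a\in\{0,1\}$, let $U^a$ be obtained by clamping to $a$ every free copy of $v$ other than $o$. We show that $U^a$ is exact.

Multiply every factor $f_{vu}(x,y)$ at $v$ by $\lambda^{[x=a]}$, where $[\cdot]$ is the indicator. This multiplies the weight of each copy $s$ of $v$ by $\lambda^{\deg(s)[x=a]}$. Since $\deg o=\deg v$, the multiplier at $o$ equals the one acquired by the true marginal, and we can cancel it. Thus $U$ remains exact when only the other copies of $v$ receive their multipliers. Letting $\lambda\to\infty$ proves the assertion, since isolated copies play no role.

**Step 3: moving the root.** Work in $U^0$, and set all factors at $v$ except $f_{vu}$ to $1$. Let $R$ be the marginal of $\hat u$ in $U^0-o$, and let $R'$ be that of $u$ in $H-v$. Exactness gives

$$\sum_yf_{vu}(x,y)R(y)\propto\sum_yf_{vu}(x,y)R'(y).$$

Hence $R=R'$ whenever the matrix $f_{vu}$ is invertible, and by continuity for every positive $f_{vu}$.

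Taking $f_{vu}=1$ shows that $U-\pi^{-1}(v)$, rooted at $\hat u$, is exact for $(H-v,u)$. By Step 1, the weight of $\hat u$ is constant.

Now take $f_{vu}(x,y)=g(y)$ with $g$ nonconstant, and set all other factors to $1$. Then $R\propto g^d$, where $d$ counts the copies of $v$ other than $o$ that are adjacent to $\hat u$. Since $R'$ is uniform, $d=0$.

Iterating Steps 1–3 along $P$ proves (L1). It also proves (L2) for all edges except those in (L3).

**Step 4: closing a cycle.** By (L1) we may assume $j=0$. Let $(o,t_k,\dots,t_1)$ be the lift of $(v_0,v_k,\dots,v_1)$, and let $Q=(v_1,\dots,v_k)$.

By the part of (L2) already proved, $(s_1,\dots,s_k)$ and $(t_1,\dots,t_k)$ are both components of the subgraph formed by the copies of edges of $Q$. They are therefore equal or disjoint. If they are equal, then $s_k=t_k$, and Step 3 shows that $o$ is the only copy of $v$ adjacent to $s_k$. This proves (L2) and (L3) in that case.

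Suppose they are disjoint. Then neither $s_k$ nor $t_1$ is adjacent to $o$. Work in $U^a$ and set all factors outside the cycle to $1$. Let $A$ and $A'$ list the clamped values of the copies of $v$ adjacent to $s_k$ and $t_1$, respectively.

Write $\alpha_x=f_{vv_1}(x,\cdot)$ and $\beta_x=f_{vv_k}(x,\cdot)$, and let $W$ be the matrix product of the factors along $Q$. With products of vectors taken entrywise, exactness says that

$$\Big(\alpha_x^{\mathsf T}W\prod_{b\in A}\beta_b\Big)\Big(\big(\prod_{b\in A'}\alpha_b\big)^{\mathsf T}W\beta_x\Big)\propto\alpha_x^{\mathsf T}W\beta_x\tag{2}$$

as functions of $x$.

Take $\beta_0=\beta_1=\beta$ nonconstant, with $f_{vv_1}$ and $W$ invertible. Then (2) gives $\beta^{|A|}\propto\beta$, so $|A|=1$. By symmetry $|A'|=1$. This completes (L2).

Let $b,b'$ be the two values, and put $Z_{xy}=\alpha_x^{\mathsf T}W\beta_y$. Equation (2) becomes $Z_{xb}Z_{b'x}\propto Z_{xx}$. If $b=b'$, this forces $\det Z=0$, which fails for invertible factors.

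The two neighbors thus have different values in both $U^0$ and $U^1$. If either were free in $U$, their values would agree for some choice of $a$. Hence both are clamped in $U$, to opposite values. ∎

We record two consequences.

- **(L4)** A free neighbor of the end of a lifted path either lies on that lift or extends it to the lift of a longer path. Hence the free nodes of the core are exactly the ends of lifted paths.
- **(L5)** Let $S\subseteq H-v$ be a tree containing a neighbor $u$ of $v$. Lift the paths that start with $vu$ and continue in $S$. Apart from $o$, these lifts form a copy of $S$. By (L2), no other copy of an edge of $S$ meets this copy.

## Appendix B: Proof of Claim 1

### 1. Sufficiency

We prove a stronger statement by induction on $|H|$. A splitting remains exact if each node of $H$ receives a positive single variable potential, and all its free copies receive the same potential. This is clear when $|H|=1$.

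Let $Z(x_1,\dots,x_d)$ be the partition function of $H$, without the potential at $v$, when the edges in $E_\ell$ see the value $x_\ell$.

The clamped edges added in step 4 act as potentials. By induction, the splitting attached at $w$ therefore acts on the copy of $w$ as $H_{\ell,w}$ does with these potentials. Consequently, branch $\ell$ sends the root a function proportional to

$$x\mapsto Z(1,\dots,1,x,0,\dots,0),$$

with $x$ in position $\ell$. The product over $\ell$ of the ratios between the values at $x=1$ and $x=0$ telescopes to $Z(1,\dots,1)/Z(0,\dots,0)$. Including the potential at $v$ gives the true marginal.

### 2. Necessity

Let $H$ be connected, and let $U$ be a core that is exact for $(H,v)$, with $\pi$ injective on each block. We show by induction on $|H|$ that $U$ is a splitting. Its free weights are constant by (L1) and (L4). This settles the case $|H|=1$.

**The blocks at the root.** Let $\hat B_1,\dots,\hat B_d$ be the blocks of $U$ containing $o$. By (L2), their edges at $o$ define a partition $E_1,\dots,E_d$ of the edges at $v$. Each $\hat B_\ell-o$ is connected and contains no copy of $v$, so $E_\ell$ leads into one component of $H-v$.

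Define $H_\ell$, $B_\ell$ and $H_{\ell,w}$ as in Section IV. We have $B'\equiv\pi(\hat B_\ell)\subseteq B_\ell$, and we claim equality.

If $E_\ell$ is a single edge, both graphs are that edge. Otherwise both are 2-connected. Suppose that $B'\neq B_\ell$. Then $B_\ell$ contains a path $Q$ between distinct nodes $y,z\in B'$ with no edge or inner node in $B'$. Neither end is $v$, because $E_\ell\subseteq B'$.

By 2-connectivity, $B'$ contains a path $P$ from $v$ to $y$ avoiding $z$, and a path $P'$ from $v$ to $y$ through $z$. Both lift into $\hat B_\ell$ and end at its copy of $y$.

Since $PQ$ is a path, $Q$ lifts from that node through free nodes. The walk $P'Q$ follows the same lift of $Q$, and its last edge closes a cycle at $z$. Its endpoint is free, so by (L3) it is the copy of $z$ in $\hat B_\ell$. Adding the lift of $Q$ thus enlarges $\hat B_\ell$ while keeping it 2-connected, a contradiction.

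**The attachments.** Call the component of $U-o$ containing $\hat B_\ell-o$ branch $\ell$. For $w\in B_\ell-v$, let $\hat w$ be its copy in $\hat B_\ell$. Let $U_w$ be the component of $\hat w$ after deleting the edges of $\hat B_\ell$ from $U$. These components are disjoint because $\hat B_\ell$ is a block.

A path starting with an edge of $E_\ell$ runs in $B_\ell$ up to some node $w$ and then stays in $H_{\ell,w}$. By (L4), the free nodes of $U_w$ are therefore the ends of the lifts from $\hat w$ of paths in $H_{\ell,w}$. In particular, $\hat w$ is the only free copy of $w$ in the branch. Since $B_\ell-v$ is connected, we also obtain:

$(\ast)$ For any prescribed edge $e\in E_\ell$, every free node of branch $\ell$ is the end of the lift of a path starting with $e$.

By (L2), a free node of $U_w$ that is a copy of $y$ has one copy of each edge at $y$. These edges are of three kinds:

- Edges of $H_{\ell,w}$.
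- Edges of $B_\ell$. These occur only at $\hat w$, and their copies lie in $\hat B_\ell$.
- An edge $yv\in E_{\ell'}$ with $\ell'\ne\ell$. Its copy cannot end at $o$, whose copy of this edge leads into branch $\ell'$. By (L3), it ends at a clamped leaf.

Remove the leaves of the third kind from $U_w$. What remains is a core over $H_{\ell,w}$. To see that it is exact for $(H_{\ell,w},w)$, apply (L1) along a path from $v$ to $w$ in $B_\ell$ and set all factors outside $H_{\ell,w}$ to $1$. By induction, it is a splitting.

It remains to show that the values of the removed leaves come from an ordering of the parts.

**The values for two parts.** Take $vu\in E_\ell$ and $vw\in E_{\ell'}$ with $\ell\ne\ell'$, both leading into the same component $K$ of $H-v$. Set

$$f_{vu}(x,\cdot)=(1,a_x),\qquad f_{vw}(x,\cdot)=(1,b_x),$$

and set the other factors at $v$ to $1$. Let $\mathbb F$ be the field of real rational functions in the entries of the factors within $K$.

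Let $r_y$ be the partition function of branch $\ell$ with its free copy of $u$ fixed to $y$. Define $r'_y$ in the same way for branch $\ell'$ and $w$. By the description of the attachments, $r_y\in\mathbb F[b_0,b_1]$ and $r'_y\in\mathbb F[a_0,a_1]$.

Let $z_{xy}$ be the partition function of $K$ with $(x_u,x_w)=(x,y)$, and put

$$Z(a,b)=z_{00}+z_{10}a+z_{01}b+z_{11}ab.$$

Exactness gives the polynomial identity

$$(r_0+a_1r_1)(r'_0+b_1r'_1)\,Z(a_0,b_0)=(r_0+a_0r_1)(r'_0+b_0r'_1)\,Z(a_1,b_1).\tag{3}$$

We have $z_{00}z_{11}\ne z_{01}z_{10}$ in $\mathbb F$, as is seen by taking invertible factors along one path from $u$ to $w$ and unit factors elsewhere. Hence $Z(a_1,b_1)$ is irreducible in $\mathbb F[a_0,a_1,b_0,b_1]$. By (3), it divides $r_0+a_1r_1$ or $r'_0+b_1r'_1$.

The two cases are symmetric, so assume the first. Comparing degrees in $a_1$ gives

$$\frac{r_1}{r_0}=\frac{z_{10}+z_{11}b_1}{z_{00}+z_{01}b_1}.\tag{4}$$

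Consider any free copy of $w$ in branch $\ell$, and let $c$ be the value of the leaf on its copy of $wv$. By $(\ast)$, it is reached by lifting a path $(v,u,\dots,w)$. Take invertible factors on the part of this path in $K$, and unit factors on the rest of $K$. By (L5), $r_1/r_0$ is then a nonconstant function of $b_c$. Equation (4) forces $c=1$.

Thus all copies of $wv$ in branch $\ell$ have value $1$. By $(\ast)$ and the reversal in (L3), all copies of $uv$ in branch $\ell'$ have value $0$.

We have shown that, for every $e\in E_\ell$ and $e'\in E_{\ell'}$, the copies of $e'$ in branch $\ell$ share one value and the copies of $e$ in branch $\ell'$ share the opposite value. Varying $e$ and $e'$ separately shows that these values depend only on $\ell$ and $\ell'$.

Write $\ell'\prec\ell$ if the copies of $E_{\ell'}$ in branch $\ell$ have value $1$. For any two parts leading into $K$, exactly one of $\ell'\prec\ell$ and $\ell\prec\ell'$ holds.

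**Transitivity.** Suppose three parts form a cycle under $\prec$. Choose edges $vu_1,vu_2,vu_3$, one from each, and a tree $S\subseteq K$ containing $u_1,u_2,u_3$. Set $f_{vu_i}(x,y)=2^{xy}$, let the factors on $S$ tend to $[x=y]$, and set all other factors to $1$.

The true ratio $p_v(1)/p_v(0)$ tends to $(1+2^3)/(1+1)=9/2$.

By (L5), each of the three branches interacts with the root through one copy of $S$. Among the other two chosen edges at that copy, one has value $0$ and one has value $1$. In the limit, the branch therefore sends the function $x\mapsto1+2^{x+1}$. The root ratio tends to $(5/3)^3\ne9/2$, a contradiction.

Hence $\prec$ is a linear order on the parts leading into each component of $H-v$. Concatenating these orders gives exactly the values in step 4, so $U$ is a splitting. ∎

## Appendix C: Proof of Claim 2

Fix a node $v$, a block $B\ni v$ and an edge $vu\in B$. Let $U$ be the unfolding of the message that computes $p_v$. By Step 1 of Appendix A, $vu$ has a unique copy at the root. It lies in a copy of some region $M$. The corresponding update has output node $v$, because this copy of $M$ contains the root. We show that $B\subseteq M$.

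Suppose first that $|X|=2$ and the initial messages are positive. Then $U$ has no clamped nodes, so the splitting given by Claim 1 uses the coarsest partition. The block of $U$ containing the copy of $vu$ is thus a copy of $B$, and $B\subseteq M$.

Now let $X=\{0,1,2,\dots\}$ have at least three elements, and suppose that an edge of $B$ is missing from $M$. Take a cycle $C$ through that edge and $vu$, and let $vw$ be its other edge at $v$. Set all factors outside $C$ to $1$.

The root neighbors $\hat u$ and $\hat w$ are not joined in $U-o$ by copies of edges of $C$. Otherwise, we would obtain a cycle through $o\hat u$, which lies in the copy of $M$ and projects injectively into $C$. This would give $C\subseteq M$.

The computed marginal therefore has the form

$$m(x)\propto\mathbb E[f_{vu}(x,Y)]\;\mathbb E[f_{vw}(x,Y')]$$

for some random variables $Y,Y'$. On both edges, choose

$$f(0,y)=g(y),\qquad f(1,y)=1-g(y),\qquad f(x,y)=1\ \text{ for }x\ge2,$$

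where $0<g<1$. Since $t(1-t)\le1/4$, we get $m(0)m(1)/m(2)^2\le1/16$.

Let the factors on $C-v$ tend to $[x=y\in\{0,1\}]$, and let $g(0)\to1$ and $g(1)\to0$. In $C-v$, the variables at $u$ and $w$ become equal and uniform on $\{0,1\}$. Hence $p_v(0)p_v(1)/p_v(2)^2\to1/4$, contradicting exactness.

In both cases, every pair $(B,v)$ with $v\in B$ is served by an update with output node $v$ whose region contains $B$. If one region $M$ serves blocks $B_1,\dots,B_j$ at $v$, these blocks share only $v$, so

$$|X|^{|M|}\ge|X|\prod_i|X|^{|B_i|-1}\ge\sum_i|X|^{|B_i|}.$$

Summing over the updates gives the claim. ∎

## Appendix D: The complexity bounds

### 1. Proof of Claim 3

Fix an exact algorithm. Let $K$ be a remainder left by a path $P$. Truncate $P$ at its last node that has a neighbor $u\in K$. All nodes outside $K$ that are adjacent to $K$ remain on $P$, so $K$ is still a component of $\mathcal G-P$.

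Let $U$ be the unfolding that computes the marginal of the first node of $P$. Lift the path $Pu$, and denote the lift of $P$ by $\hat P$ and the final node by $\hat u$.

Let $Y$ be the set of ends of the lifts of paths $PQ$, where $Q$ starts at $u$ and stays in $K$. Then $\pi(Y)=K$. By (L1) and (L4), $Y$ is the component of $\hat u$ among the free nodes outside $\hat P$.

The last edge of the lift of $Pu$ lies in a copy $\hat M$ of some region $M_k$. Let $D\subseteq U$ be the copy of the unfolding of $m_k$ built on $\hat M$. It is attached to the rest of $U$ only at its root, so $\hat P$ contains that root.

After reaching the root of $D$, the lifted path stays in $\hat M$. If it left, it could return for its last edge only by repeating a node. Thus $S\equiv\hat P\cap D$ is a set of nodes of $\hat M$ that includes the root of $D$.

It follows that $Y$ is the component of $\hat u$ among the free nodes of $D-S$. The graph $D$ and the weights of its non-root nodes depend only on $k$. Hence $K$ is determined by the triple $(k,\pi(S),u)$, and

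$$\kappa(\mathcal G)\le n\sum_k2^{|M_k|}.\qquad∎$$

### 2. Proof of Claim 4

Fix a plane drawing, and use the splitting with the finest partitions. At the root, order the edges clockwise from an arbitrary starting position. At every later node, order them clockwise starting after the incoming edge.

Consider a path $P$ whose last edge is $tu$. Let $K_P$ be the component containing $u$ after deleting the other nodes of $P$. This is a remainder. Each edge $e\ne tu$ leaving $K_P$ ends at a node $y$ of $P-u$. Its clamped value $\sigma_P(e)$ is $1$ if $e$ precedes the edge by which $P$ leaves $y$, and $0$ otherwise.

The message along the last edge of the lifted path is

$$m_P(x_t)\propto\sum_{x_u}f_{tu}(x_t,x_u)\prod_{\substack{y\in P,\ y\ne t\\ yu\in\mathcal E}}f_{yu}\big(\sigma_P(yu),x_u\big)\prod_{\substack{w\in K_P\\uw\in\mathcal E}}m_{Pw}(x_u).\tag{5}$$

By Claim 1, $p_v\propto\prod_{u:\,vu\in\mathcal E}m_{(v,u)}$.

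Call $(K_P,tu,\sigma_P)$ the **state** of $P$. This state and $w$ determine the state of $Pw$. Indeed, $K_{Pw}$ is the component of $w$ in $K_P-u$, the old values are inherited, and the new values at $u$ are fixed by the edges $tu$ and $uw$.

By induction on $|K_P|$, the message $m_P$ thus depends only on the state. One update on a single edge suffices for each state. The functions $f_{yu}(a,\cdot)$ in (5) take $4|\mathcal E|$ further updates on single edges, each with a clamped initial message as its input.

To count the states, fix a remainder $K$ and a spanning tree of it. For a path with $K_P=K$, contract this tree to one point and $P-u$ to another. Keep only the edges between the two points.

Around the point representing $P-u$, the clockwise order consists of the edges with value $1$, then $tu$, then the edges with value $0$. To verify this, contract the path one edge at a time. If the clockwise orders at the ends of a path edge $e$ are $(A,e,C)$ and $(e,A',e',C')$, where $e'$ is the next path edge, then contracting $e$ gives $(A,A',e',C',C)$.

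Parallel edges in the plane have opposite cyclic orders at their two ends, and the order at $K$ does not depend on $P$. Hence $\sigma_P$ is determined by $K$, the edge $tu$ and the number of values equal to $1$. There are therefore at most $|\mathcal E|^2\kappa(\mathcal G)$ states.

Including the final products, the time complexity is at most

$$4|\mathcal E|^2\kappa(\mathcal G)+16|\mathcal E|+2n=O(n^2\kappa(\mathcal G)),$$

since $|\mathcal E|\le3n$. The algorithm is constructed by following recursion (5) and storing each state when it first appears. ∎

## Appendix E: Proof of Claim 5

### 1. Planar networks

We use a consequence of [12, Lemma 3.4]. For every $d\geq1$ there is $\varepsilon_d>0$ such that, in an $n$-node graph of average degree at most $d$, the paths between two given nodes have at most $n^{O(1)}2^{(1-\varepsilon_d)n}$ distinct node sets.

Planar graphs have average degree below six, and each path leaves at most $n$ remainders. Thus $\kappa(\mathcal G)\le n^{O(1)}2^{(1-\varepsilon_6)n}$, and Claim 4 gives part 1.

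### 2. Treewidth two

These networks are planar, have at most $2n$ edges, and contain no subdivision of $K_4$. We use Duffin's theorem [13]: in a graph without such a subdivision, no two directed cycles traverse one common edge in the same direction and another common edge in opposite directions.

Given a remainder $K$, shorten its path $P$ at both ends until its endpoints $s,t$ have neighbors $y,u\in K$, respectively. We show that the directed edges $sy$ and $tu$ determine $K$. This gives $\kappa(\mathcal G)\le4|\mathcal E|^2$, and part 2 follows from Claim 4.

Suppose $(P',K')$ has the same two directed edges and $K'\not\subseteq K$. Since $K'$ is connected and contains $u$, it contains a node $b\notin K$ adjacent to $K$. Then $b\in P\setminus P'$, so $b$ is an inner node of $P$.

Take a path $Q$ from $y$ to $u$ in $K$. Take also a path from $b$ through $K$ that ends at its first node $c$ on $Q$. We obtain three internally disjoint paths from $b$ to $c$:

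- $R_1$ follows $P$ to $s$, then the edge $sy$, then $Q$;
- $R_2$ follows $P$ to $t$, then the edge $tu$, then $Q$;
- $R_3$ is the path just chosen.

The interiors of $R_1$ and $R_2$ lie in different components of $\mathcal G-\{b,c\}$. Otherwise, a shortest connection between the interiors of two of the three paths would complete a subdivision of $K_4$.

The path $P'$ joins $s$ to $t$ and avoids $b$, so it contains $c$. Hence $c\notin K'$, and in particular $c\neq y,u$. A path $Q'$ from $y$ to $u$ in $K'$ must then contain $b$.

Follow $Q'$ from $b$ to $y$, then the edge $ys$, then $P'$ from $s$ to $c$. This gives a path $R'_1$ whose interior lies in the same component of $\mathcal G-\{b,c\}$ as that of $R_1$. Closing $R_1$ and $R'_1$ with $R_2$ gives two directed cycles that agree on $tu$ and disagree on $sy$, contradicting Duffin's theorem.

Thus $K'\subseteq K$, and $K'=K$ by symmetry.

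### 3. Square lattices

Suppose a path has $k$ optional detours. Each replaces a different edge, and their interiors are nonempty, disjoint from each other and disjoint from the path. Suppose also that a connected node set $Y$ avoids the path and the detours, and is adjacent to the interior of every detour.

For any choice of detours, the remainder containing $Y$ contains the interior of a detour exactly when that detour is not taken. Hence $\kappa(\mathcal G)\ge2^k$.

On the $3\times m$ lattice, take row $0$ as the path and row $2$ as $Y$. Disjoint pairs of consecutive nodes in row $1$ give $\lfloor m/2\rfloor=\lfloor n/6\rfloor$ detours.

On the $L\times L$ lattice with $L\geq6$, number rows and columns from $0$. Let the path run along the rows $3j$, for $0\le j<\lfloor L/3\rfloor$, between columns $1$ and $L-2$. It passes from one such row to the next alternately along columns $L-2$ and $1$.

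Let $Y$ consist of columns $0$ and $L-1$ and the nodes of the rows $3j+2$ that are not on the path. This set is connected, since the last of those rows joins the two columns. Each row $3j+1$ gives $\lfloor(L-4)/2\rfloor$ detours within columns $2,\dots,L-3$. In total, $k=n/6-O(\sqrt n)$.

Claim 3 now gives part 3. ∎
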